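# A Short Convergence Proof for a Nonmonotone Levenberg–Marquardt Method for Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. (2021) proposed a nonmonotone Levenberg–Marquardt method whose parameter depends on $\theta\in[0,1]$ and $\delta\in(0,2]$. We give a short, self-contained proof of their local convergence theorem for all these values. Suppose that the Jacobian is Lipschitz continuous and a local error bound holds near a solution. If one iterate comes close enough to that solution, then the method stops at a solution or converges to one with Q-order $\min\{1+\delta,2\}$. A single two-point inequality replaces the singular value analysis, and acceptance of the steps follows from the estimate that gives the rate. We also shorten the proof of their global theorem, which assumes that the function and its Jacobian are Lipschitz continuous everywhere.

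## 1. Introduction

We are concerned with solving

$$F(x)=0, \tag{1}$$

where $F:\mathbf R^n\to\mathbf R^m$ has a continuous Jacobian $J$ and the solution set $X^*$ is nonempty. All norms are 2-norms. At an iterate $x_k$ we write $F_k=F(x_k)$, $J_k=J(x_k)$ and $g_k=J_k^TF_k$.

Newton's step is undefined when $J_k$ is not invertible. The Levenberg–Marquardt (LM) method [1, 2] uses instead

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k,\qquad \lambda_k>0. \tag{2}$$

Yamashita and Fukushima [3] showed that the choice $\lambda_k=\|F_k\|^2$ gives local quadratic convergence under a local error bound. Fan and Yuan [4] extended this to $\lambda_k=\|F_k\|^\delta$, $\delta\in[1,2]$, using the singular value decomposition (SVD). Fan [5] introduced a factor $\mu_k$ controlled by a trust region ratio. Ma and Jiang [6] combined $\|F_k\|$ with $\|g_k\|$, and Amini et al. [7] took $\lambda_k=\mu_k\|F_k\|/(1+\|F_k\|)$. Wu et al. [8] brought these choices together in

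$$\lambda_k=\mu_k\big(\theta\,h(\|F_k\|)+(1-\theta)\,h(\|g_k\|)\big),\qquad h(s)=\frac{s^\delta}{1+s^\delta}, \tag{3}$$

with $\theta\in[0,1]$ and $\delta\in(0,2]$.

A trial step is assessed through

$$\mathrm{Ared}_k=\|F_k\|^2-\|F(x_k+d_k)\|^2,\qquad \mathrm{Pred}_k=\|F_k\|^2-\|F_k+J_kd_k\|^2,$$

and $r_k=\mathrm{Ared}_k/\mathrm{Pred}_k$. The method of [8] relaxes this ratio in the manner of Grippo et al. [9], using

$$\bar r_k=\frac{F_{l(k)}^2-\|F(x_k+d_k)\|^2}{\mathrm{Pred}_k},\qquad F_{l(k)}=\max_{0\le j\le\min\{N_0,k\}}\|F_{k-j}\|. \tag{4}$$

The main result of [8] is that, under a local error bound, the local convergence is superlinear for $\delta<1$ and quadratic for $\delta\in[1,2]$. Its proof uses the SVD, perturbation theory for singular values, and two lemmas whose proofs are referred to [6, 7].

The shortest earlier approach known to us already avoids the SVD. It goes back to Fischer [10] and is developed in [11, 12]. One transfers the error bound from $F$ to the gradient $J^TF$ and then estimates the gradient at the new point. This gives the rate, provided that the steps are taken and $\mu_k$ is bounded. For methods with a ratio test, acceptance is established first by a separate local argument, which bounds $\mathrm{Pred}_k$ from below in terms of $\mathrm{dist}(x_k,X^*)$ and shows that $r_k\to1$; see [5, 7, 13].

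We simplify this combined argument in three ways.

1. We prove the gradient bound with $J$ and $F$ evaluated at different points. The normal equation can then be substituted into it directly, and the gradient at the new point never appears.
2. We estimate the new residual first, for arbitrary $\mu_k$. Acceptance follows in two lines from this estimate and the lemma used for global convergence, so the separate local analysis of the ratio disappears.
3. The same estimate bounds the step length by the decrease of $\|F\|$. One telescoping sum then keeps the iterates near the solution, proves that they converge, and transfers the rate from residuals to iterates.

Several ingredients are known, and we prove each where it is needed. Lemma 1 is a ratio form of the majorization lemma of Marumo et al. [14]. The case $x=y$ of Lemma 2 is the gradient error bound of [10–12], and a version of it appears in [8]. The comparison that bounds $\|d_k\|$ is from [3]. Trapping iterates by a telescoping sum is the Łojasiewicz argument, as used by Absil et al. [15].

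Section 2 states the algorithm and proves global convergence. Section 3 proves the local theorem. Section 4 gives two examples, and Section 5 concludes.

## 2. The Algorithm and Global Convergence

We state the algorithm of [8] with stopping tolerance zero. A positive tolerance only truncates the same sequence.

**Algorithm 1.** Choose $x_0\in\mathbf R^n$, an integer $N_0\ge0$, $\mu_0\ge\mu_{\min}>0$, $0<p_0<p_1<p_2<1$, $\theta\in[0,1]$ and $\delta\in(0,2]$. For $k=0,1,\dots$:

*Step 1.* Stop if $g_k=0$. Otherwise compute $\lambda_k$, $d_k$ and $\bar r_k$ from (2)–(4).

*Step 2.* If $\bar r_k\ge p_0$, accept the step: $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k$.

*Step 3.* Set

$$\mu_{k+1}=\begin{cases}4\mu_k,&\bar r_k<p_1,\\ \mu_k,&p_1\le\bar r_k\le p_2,\\ \max\{\mu_k/4,\ \mu_{\min}\},&\bar r_k>p_2.\end{cases}$$

Whenever a step is computed, $F_k\neq0$, $d_k\ne0$ and $\mu_k\ge\mu_{\min}$. The step minimizes $\varphi_k(d)=\|F_k+J_kd\|^2+\lambda_k\|d\|^2$. The normal equation and the inequality $\varphi_k(d_k)\le\varphi_k(0)$ give

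$$J_k^T(F_k+J_kd_k)=-\lambda_kd_k, \tag{5}$$

$$0<\lambda_k\|d_k\|^2\le\mathrm{Pred}_k\le\|F_k\|^2. \tag{6}$$

In particular, $\bar r_k\ge r_k$. If $J$ is $L_1$-Lipschitz on the segment $[x,y]$, integration along it gives

$$\|F(y)-F(x)-J(x)(y-x)\|\le\tfrac12L_1\|y-x\|^2. \tag{7}$$

In proofs concerning a single iteration we abbreviate

$$f=\|F_k\|,\qquad f_+=\|F(x_k+d_k)\|,\qquad t=\|d_k\|,\qquad \lambda=\lambda_k.$$

**Lemma 1.** *Let $J$ be $L_1$-Lipschitz on $[x_k,x_k+d_k]$, where $L_1>0$, and put $K=2L_1/(1-p_2)$. If $\lambda_k\ge K\|F_k\|$, then $r_k>p_2$.*

*Proof.* Put $\ell=\|F_k+J_kd_k\|$ and $a=L_1f/\lambda$, so that $0<a\le(1-p_2)/2$. By (6), $\ell\le f$ and $t^2\le f^2/\lambda$. By (7), $f_+\le\ell+L_1t^2/2$. Hence

$$\mathrm{Pred}_k-\mathrm{Ared}_k=f_+^2-\ell^2\le L_1\ell t^2+\tfrac14L_1^2t^4\le\big(a+\tfrac14a^2\big)\lambda t^2<(1-p_2)\,\mathrm{Pred}_k.\qquad\square$$

**Assumption 1.** On $\mathbf R^n$, $J$ and $F$ are Lipschitz continuous with positive constants $L_1$ and $L_2$, respectively.

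**Theorem 1.** *Under Assumption 1, either Algorithm 1 stops or $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* An accepted step satisfies

$$\|F_{k+1}\|^2\le F_{l(k)}^2-p_0\mathrm{Pred}_k, \tag{8}$$

so $\|F_k\|\le\|F_0\|$ for all $k$ by induction.

If the theorem fails, there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Since $\|J_k\|\le L_2$, also $\|F_k\|\ge\varepsilon/L_2$. Thus $w\mu_k\le\lambda_k\le\mu_k$ for some constant $w>0$. By Lemma 1, $\mu_k$ can increase only when $w\mu_k<K\|F_0\|$, so it has an upper bound $M$. Each rejection multiplies $\mu_k$ by 4, so infinitely many steps are accepted. Moreover, (2) gives $\|d_k\|\ge\varepsilon/(L_2^2+M)$, and then (6) gives $\mathrm{Pred}_k\ge\eta$ for a constant $\eta>0$.

Let $A=\limsup\|F_k\|^2$. This number is finite, and it equals $\limsup F_{l(k)}^2$ because the maximum in (4) involves only the last $N_0+1$ iterates. For large $k$, let $j=j(k)$ be the last accepted iteration before $k$. Then $x_k=x_{j+1}$, so (8) gives $\|F_k\|^2\le F_{l(j)}^2-p_0\eta$. Since $j(k)\to\infty$, we obtain $A\le A-p_0\eta$, a contradiction. $\square$

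## 3. Local Convergence

Assumption 1 is not used in this section. Write $N(x^*,b)$ for the closed ball with center $x^*$ and radius $b$, and $\bar x$ for a point of the closed set $X^*$ nearest to $x$.

**Definition 1.** $\|F\|$ provides a *local error bound* on a set $N$ if, for some $C_1>0$,

$$\|F(x)\|\ge C_1\|x-\bar x\|\qquad\text{for all }x\in N. \tag{9}$$

**Assumption 2.** For some $x^*\in X^*$ and $b>0$:

(a) $\|F\|$ provides a local error bound on $N(x^*,b)$;

(b) on $N(x^*,b)$, $J$ and $F$ are Lipschitz continuous with positive constants $L_1$ and $L_2$, respectively.

It follows that $\|J(x)\|\le L_2$ and $\|F(x)\|\le L_2\|x-x^*\|$ on this ball. The error bound holds for $J(x)^TF(y)$ as well, in the following sense.

**Lemma 2.** *Let Assumption 2 hold and put $\rho=\min\{b/2,\ C_1/(6L_1)\}$. Then*

$$\|J(x)^TF(y)\|\ge\tfrac12C_1\|F(y)\|\qquad\text{for all }x,y\in N(x^*,\rho). \tag{10}$$

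*Proof.* Put $e=y-\bar y$, so that $\|e\|\le\rho$. The segment $[\bar y,y]$ lies in $N(x^*,2\rho)$, so on it $J$ differs from $J(x)$ by at most $3\rho L_1\le C_1/2$. Integrating along the segment and using (9), we get

$$\|F(y)-J(x)e\|\le\tfrac12C_1\|e\|\le\tfrac12\|F(y)\|.$$

Therefore

$$\tfrac12\|F(y)\|^2\le F(y)^TJ(x)e\le\|J(x)^TF(y)\|\,\|F(y)\|/C_1.\qquad\square$$

From now on, $\alpha\lesssim\beta$ means $\alpha\le C\beta$, where $C$ depends only on $C_1,L_1,L_2,\mu_{\min},\delta$ and $p_2$. The phrase "for $x_k$ near $x^*$" means at every nonterminal iterate in a ball about $x^*$ whose radius depends only on these constants and $b$. In particular, neither the constants nor the radius depend on $\mu_k$ or on earlier iterates.

**Lemma 3.** *Under Assumption 2, for $x_k$ near $x^*$ we have $x_k+d_k\in N(x^*,\rho)$ and*

$$\lambda_k\lesssim\mu_k\|F_k\|^\delta,\qquad \|d_k\|\lesssim\|F_k\|,\qquad \|F(x_k+d_k)\|\lesssim\lambda_k\|d_k\|+\|d_k\|^2. \tag{11}$$

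*Proof.* Near $x^*$, both $f$ and $\|g_k\|$ are at most 1, and Lemma 2 with $x=y=x_k$ gives $f\lesssim\|g_k\|\le L_2f$. Since $s^\delta/2\le h(s)\le s^\delta$ on $[0,1]$ and $\delta\le2$, formula (3) yields

$$f^2\lesssim\lambda\lesssim\mu_kf^\delta.$$

By (7) and (9),

$$\lambda t^2\le\varphi_k(d_k)\le\varphi_k(\bar x_k-x_k)\lesssim f^4+\lambda f^2\lesssim\lambda f^2.$$

Hence $t\lesssim f$, and so $x_k+d_k\in N(x^*,\rho)$ for $x_k$ near $x^*$.

Finally, (7) gives $F(x_k+d_k)=F_k+J_kd_k+v$ with $\|v\|\le L_1t^2/2$. Apply Lemma 2 with $x=x_k$ and $y=x_k+d_k$, and substitute (5):

$$f_+\lesssim\|J_k^TF(x_k+d_k)\|=\|-\lambda d_k+J_k^Tv\|\lesssim\lambda t+t^2.\qquad\square$$

**Lemma 4.** *Under Assumption 2, for $x_k$ near $x^*$ we have $r_k>p_2$ and*

$$\|d_k\|\lesssim\|F_k\|-\|F(x_k+d_k)\|. \tag{12}$$

*Proof.* If $\lambda\ge Kf$, then $r_k>p_2$ by Lemma 1. If $\lambda<Kf$, then (11) gives $f_+\lesssim f^2$, so near $x^*$ we have $\mathrm{Ared}_k=f^2-f_+^2>p_2f^2\ge p_2\mathrm{Pred}_k$. This proves the first claim.

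It follows that $f_+<f$ and, by (6), that $\lambda t^2\lesssim f^2-f_+^2\le2f(f-f_+)$. Using (11) again,

$$ft=(f-f_+)t+f_+t\lesssim f(f-f_+)+\lambda t^2+t^3\lesssim f(f-f_+)+f^2t.$$

Dividing by $f$ gives $t\le C(f-f_+)+Cft$. Near $x^*$ we have $Cf\le1/2$, and (12) follows. $\square$

**Theorem 2.** *Let Assumption 2 hold, and let $\theta\in[0,1]$, $\delta\in(0,2]$ and $q=\min\{1+\delta,2\}$. There is $\rho_0>0$ with the following property. If some iterate of Algorithm 1 lies in $N(x^*,\rho_0)$, then either the algorithm stops at a solution, or $\{x_k\}$ converges to some $\hat x\in X^*$ and*

$$\|x_{k+1}-\hat x\|\lesssim\|x_k-\hat x\|^q\qquad\text{for all large }k.$$

*Thus the convergence is Q-superlinear for $\delta\in(0,1)$ and Q-quadratic for $\delta\in[1,2]$.*

*Proof.* Choose $\rho_1\le\rho$ so that Lemmas 3 and 4 apply in $N(x^*,\rho_1)$. Let $C_2$ be the constant in (12), and put $\rho_0=\rho_1/(1+C_2L_2)$. Suppose that $x_{k_0}\in N(x^*,\rho_0)$.

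If $x_{k_0},\dots,x_k$ are nonterminal iterates in $N(x^*,\rho_1)$, their steps are accepted by Lemma 4, and (12) telescopes:

$$\sum_{j=i}^{k}\|d_j\|\le C_2\|F_i\|\qquad(k_0\le i\le k). \tag{13}$$

Taking $i=k_0$ gives $\|x_{k+1}-x^*\|\le\rho_0+C_2L_2\rho_0=\rho_1$. By induction, all iterates from $x_{k_0}$ on lie in $N(x^*,\rho_1)$. If the algorithm stops at one of them, then $F_k=0$ there by Lemma 2.

Otherwise (13) shows that $d_k\to0$, that $x_k$ converges to some $\hat x$, and that $\|x_k-\hat x\|\le C_2\|F_k\|$ for $k\ge k_0$. Since $\bar r_k\ge r_k>p_2$ for all $k\ge k_0$, Step 3 gives $\mu_k=\mu_{\min}$ for large $k$. Then $\lambda_k\le\mu_{\min}$, so the last estimate in (11) gives $F(\hat x)=0$. Hence $\|F_k\|\le L_2\|x_k-\hat x\|$, and for large $k$ the three estimates in (11) yield

$$\|x_{k+1}-\hat x\|\lesssim\|F_{k+1}\|\lesssim\|F_k\|^{1+\delta}+\|F_k\|^2\lesssim\|x_k-\hat x\|^q.\qquad\square$$

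**Remark.** The statement of [8, Theorem 2] contains no hypothesis linking the iterates to $x^*$. Some such hypothesis is necessary, as Example 1 shows. The proof in [8] takes for granted that $\mathrm{dist}(x_k,X^*)\to0$ and that the iterates stay well enough inside $N(x^*,b)$ for Assumption 2 to apply.

Our theorem covers this situation. If the iterates eventually lie in $N(x^*,b')$ with $b'<b$ and approach $X^*$, they have an accumulation point $z\in X^*\cap N(x^*,b')$. Assumption 2 holds on $N(z,b-b')$, so Theorem 2 applies with $z$ in place of $x^*$. More generally, one accumulation point at which Assumption 2 holds is enough.

## 4. Examples

The algorithm is unchanged, so we refer to [8] for numerical experiments. The two examples below concern the hypothesis and the conclusion of Theorem 2.

**Example 1 (the iterates must approach a solution).** Let $F(u,v)=(u,\cos v)^T$ and $x_0=(1,0)$. Assumption 1 holds. Assumption 2 holds at $x^*=(0,\pi/2)$, where $J$ is nonsingular. At $x_k=(u_k,0)$ with $u_k>0$, we have $g_k=(u_k,0)^T\neq0$, and the trial point is $(\lambda_ku_k/(1+\lambda_k),\,0)$. The sequence is therefore infinite and remains at distance at least $\pi/2$ from $X^*$.

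**Example 2 (the order is exact).** Let $F(x)=x+x^2$ on $\mathbf R$ and $x^*=0$, and take $x_0>0$ small. Every step is accepted, and

$$x_{k+1}=\frac{(1+2x_k)x_k^2+\lambda_kx_k}{(1+2x_k)^2+\lambda_k}>0.$$

By Theorem 2 and its proof, $x_k\to0$ and $\mu_k=\mu_{\min}$ eventually. Thus $\lambda_k\sim\mu_{\min}x_k^\delta$ and $x_{k+1}\sim x_k^2+\mu_{\min}x_k^{1+\delta}$. The order $q$ cannot be improved for any $\theta\in[0,1]$ and $\delta\in(0,2]$.

## 5. Conclusion

We have reproved both convergence theorems of Wu et al. for their full range of parameters, without importing any lemma. Under Assumption 2, once an iterate is close enough to $x^*$, inequality (10) and the normal equation give the residual estimate in (11). Acceptance of the steps, convergence of the iterates and the order $\min\{1+\delta,2\}$ are then short consequences of (11) and Lemma 1. Under Assumption 1, Lemma 1 and a comparison of upper limits give the global theorem, without Powell's estimate of the predicted reduction or the backward induction of [9].
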